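# Gradient Temporal Difference with Momentum: The Exact Region of Convergence

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient temporal difference (Gradient TD) methods with heavy ball momentum are governed by three step-size sequences $\xi_t,\beta_t,\varrho_t$. Deb and Bhatnagar studied their almost sure convergence under i.i.d. sampling, for square-summable sequences that are either equal or separated in one particular order. We treat all orderings of slowly varying step sizes, allow off-policy Markov sampling, and drop square summability. We show that GTD with momentum converges when $\|A\|^2\lim\varrho_t/(\xi_t+\beta_t)<1$, where $A$ is the TD matrix, and diverges when this quantity exceeds one. We also find the exact threshold for GTD2, the exact worst-case condition for TDC, and almost sure rates. The main tool is a stability and instability criterion for weakly damped linear stochastic approximation. Markov sampling requires one further inequality between the step sizes. An example shows that its exponents cannot be improved.

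## 1 Introduction

Policy evaluation is the task of estimating the long-run reward of a policy from sampled transitions. With linear function approximation and off-policy data, temporal difference learning can diverge (Baird 1995). The Gradient TD algorithms GTD, GTD2 and TDC (Sutton, Szepesvári and Maei 2008; Sutton et al. 2009) avoid this by running an auxiliary iterate $u_t$ alongside the parameter $\theta_t$.

Deb and Bhatnagar (2022) added a heavy ball term (Polyak 1964) to these algorithms. Following Avrachenkov, Patil and Thoppe (2020), they wrote the result as three stochastic approximation (SA) recursions: a velocity with step size $\xi_t$, the auxiliary iterate with step size $\beta_t$, and the parameter with step size $\varrho_t$. Their main convergence theorem assumes i.i.d. samples, square-summable step sizes and
$$\varrho_t\ll\beta_t\ll\xi_t .$$
They also treat $\xi_t=\beta_t=\varrho_t$ under a restriction on the constants.

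Their analysis, like later multi-timescale theory (Deb and Bhatnagar 2021; Mahadevan et al. 2026), needs each iterate to have an attracting equilibrium when the slower iterates are frozen. This fails when $\theta_t$ is faster than one of the other two iterates, because its limiting ODE then has a constant right-hand side. In that situation the iterates oscillate, and convergence is decided by a damping term much smaller than the frequency of oscillation. We identify this term and show when the noise cannot overcome it.

### 1.1 Our Contribution

- We give a criterion for almost sure (a.s.) convergence and divergence of linear SA with Markov noise, several timescales and weak damping (Theorem 1).
- We determine when GTD and GTD2 with momentum converge, apart from critical cases, and when TDC with momentum converges on every problem. We also give a.s. rates (Theorem 3). No projection is used.
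- We show that Markov sampling has a strictly smaller region of convergence than i.i.d. sampling (Theorem 5).
- We show that the one-timescale condition in Lemma 1 of Deb and Bhatnagar (2022) is sharp, and that their Theorem 2 needs it as a hypothesis (Section 5).

To illustrate, let the step sizes decay as powers of $t$ with exponents $a_\xi,a_\beta,a_\varrho\in(0,1)$. GTD with momentum converges on every problem in the following regions.

| Result | Sampling | Region |
|---|---|---|
| Deb and Bhatnagar (2022) | i.i.d. | $\frac12<a_\xi<a_\beta<a_\varrho$ (sufficient) |
| This paper | i.i.d. | $a_\varrho>\min(a_\xi,a_\beta)$ (necessary and sufficient) |
| This paper | Markov | the same and $a_\xi<a_\varrho+2a_\beta$ (exact, apart from equality in the last condition) |

The first region has volume $1/48$ in the unit cube. The second has volume $2/3$.

## 2 Preliminaries

Consider a finite Markov decision process with discount factor $\gamma\in[0,1)$, target policy $\pi$ and behaviour policy $\pi_b$, where $\pi_b(a|s)>0$ whenever $\pi(a|s)>0$. A sample $Z_t=(s_t,a_t,s_t')$ is a transition under $\pi_b$. It determines a reward $r_t$, features $\phi_t=\phi(s_t)$ and $\phi_t'=\phi(s_t')$ in $\mathbb R^d$, and the weight $\rho_t=\pi(a_t|s_t)/\pi_b(a_t|s_t)$. Put
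$$A_t=\rho_t\phi_t(\gamma\phi_t'-\phi_t)^T,\qquad b_t=\rho_tr_t\phi_t .$$
The three algorithms are specified by the following choices.

| | $\iota$ | $B_t$ | $C_t$ |
|---|---|---|---|
| GTD | $0$ | $A_t^T$ | $I$ |
| GTD2 | $0$ | $A_t^T$ | $\phi_t\phi_t^T$ |
| TDC | $1$ | $\gamma\rho_t\phi_t'\phi_t^T$ | $\phi_t\phi_t^T$ |

**Assumption 1.** The sequence $(Z_t)$ is an irreducible Markov chain on a finite set. Of the stationary means $A,b,B,C$ of $A_t,b_t,B_t,C_t$, the matrix $A$ is nonsingular and $C$ is positive definite.

This covers both i.i.d. samples and samples along a single trajectory. The TD solution is $\theta^*=-A^{-1}b$. For TDC we have $B=A^T+C$. Hence, for all three algorithms,
$$H:=BC^{-1}A-\iota A=A^TC^{-1}A\succ0 .$$

Let $\mathsf P$ be the transition matrix of $(Z_t)$, and let $\mathcal F_t=\sigma(Z_j:j<t)$. For a function $F$ of the sample, let $\bar F$ be its stationary mean. Let $\hat F$ be the mean-zero solution of the Poisson equation $(I-\mathsf P)\hat F=\mathsf P(F-\bar F)$. Then
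$$F(Z_t)=\bar F+M_{t+1}+\hat F(Z_{t-1})-\hat F(Z_t),\qquad \mathbb E[M_{t+1}\mid\mathcal F_t]=0. \tag{1}$$
The map $F\mapsto\hat F$ is linear and bounded in the maximum norm. We have $\hat F=0$ whenever $\mathsf PF$ is constant, which is always the case under i.i.d. sampling.

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. For sequences, $x\lesssim y$ means $x_t=O(y_t)$, $x\ll y$ means $x_t=o(y_t)$, and $\partial x_t=|x_{t+1}/x_t-1|$. Bounds on functions of the sample are uniform in the sample. We often omit the index $t$ from deterministic sequences.

## 3 Gradient TD with Momentum

The algorithms **GTD-M**, **GTD2-M** and **TDC-M** are
$$\begin{aligned}\theta_{t+1}&=\theta_t+\alpha_t\big(\iota(A_t\theta_t+b_t)-B_tu_t\big)+\eta_t(\theta_t-\theta_{t-1}),\\ u_{t+1}&=u_t+\beta_t(A_t\theta_t+b_t-C_tu_t).\end{aligned}$$
Given $\alpha_t>0$, $\eta_t\ge0$ and $\varrho_{-1}>0$, define
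$$\varrho_t=\eta_t\varrho_{t-1}+\alpha_t,\qquad \xi_t=\alpha_t/\varrho_t,\qquad v_t=(\theta_t-\theta_{t-1})/\varrho_{t-1}.$$
Deb and Bhatnagar use $\eta_t=(\varrho_t-w\alpha_t)/\varrho_{t-1}$ with a constant $w>0$. Their sequences $(\xi,\beta,\varrho)$ correspond to $(w\xi,\beta,\varrho/w)$ here.

Put $\vartheta_t=\theta_t-\theta^*$ and $e_t=A_t\vartheta_t+(A_t\theta^*+b_t)$. The bracketed term has stationary mean zero. Writing $\Delta$ for a one-step increment, we have
$$\Delta v=\xi(\iota e_t-B_tu-v),\qquad \Delta u=\beta(e_t-C_tu),\qquad \Delta\vartheta=\varrho(v+\Delta v). \tag{2}$$

We say that an algorithm **converges** if $\theta_t\to\theta^*$ a.s. from every initial value. It **diverges** if, for every sufficiently large starting time $t_0$ and Lebesgue-almost every $(\theta_{t_0},v_{t_0},u_{t_0})$, we have $\sup_t|\theta_t|=\infty$ a.s. The starting time serves only to make all the one-step maps invertible.

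## 4 Convergence Analysis

### 4.1 Weakly Damped Setting

Consider the linear recursion
$$\zeta_{t+1}=(I+\Theta_t)\big(\zeta_t+G_t(Z_t)\zeta_t+g_t(Z_t)\big), \tag{3}$$
where $(Z_t)$ is a finite irreducible Markov chain and $\Theta_t$, $G_t(\cdot)$, $g_t(\cdot)$ are deterministic. The vector $\zeta=(\zeta^1,\dots,\zeta^N)$ is split into blocks with rates $\lambda_t^i>0$. Put
$$\Lambda_t=\operatorname{diag}(\lambda^1_tI,\dots,\lambda^N_tI),\qquad \mu_t=\lambda^1_t,\qquad \tau_t=\sum_{j<t}\mu_j .$$
For two further sequences $\omega_t>0$ and $\nu_t\ge0$, set
$$k=1+\nu/\sqrt\mu,\qquad \sigma=k^2\omega^2/\mu .$$
We make the following assumptions.

**(B1)** $\tau_t\to\infty$, $\mu\lesssim\omega$, and $\mu\ll\lambda^i$ for $i\ge2$. Also $\nu\lesssim\lambda^N$, with $\nu=0$ if $N=1$. Finally, $(\sigma+\|\Lambda\|)\log t\to0$ and $\partial\mu,\partial\omega,\partial k\lesssim\mu$.

**(B2)** $\bar g=0$ and $\bar G=\omega J+\Lambda L+E$. Here $J$ and $L=\operatorname{diag}(L_1,\dots,L_N)$ are constant, block diagonal, commuting matrices, and $J^T=-J$. The errors satisfy
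$$E^{ij}=o(\sqrt{\lambda^i\lambda^j}),\qquad E^{Nj}=O(\mu)\ \ (j<N),\qquad \Theta=O(\mu),\qquad \Theta^{11}=o(\mu).$$

**(B3)** $|g|\lesssim\omega$, $\ |G\zeta|\lesssim\omega|\zeta|+|\Lambda\zeta|$, and $|(G\zeta)^N|\lesssim\omega|\zeta|+\lambda^N|\zeta^N|$.

**(B4)** $|\hat G\zeta|\lesssim\omega|\zeta|+\nu|\zeta^N|$, $\ \hat G_{t+1}-\hat G_t=o(\mu)$, and $\hat g_{t+1}-\hat g_t=O(\mu\omega)$.

**Remark 1.** Both the rotation $\omega J$ and the noise may be much larger than the damping rate $\mu$. The sequence $\nu$ bounds the temporally correlated part of the noise that multiplies the last block.

**Theorem 1.** *Assume (B1)–(B4).*

*(i) Let $L$ be Hurwitz. There is a constant $K$ such that, for every deterministic sequence $h_t>0$ with $\partial h\ll\mu$ and $h_t\ge\sigma_t\log t$ eventually,*
$$\limsup_t|\zeta_t|^2/h_t\le K\quad\text{a.s.}$$
*In particular, $\zeta_t\to0$ a.s.*

*(ii) Let $L_1$ have an eigenvalue with positive real part, and let $L_2,\dots,L_N$ be Hurwitz. There is $c>0$ such that, for all large $t_0$, almost surely the initial values $\zeta_{t_0}$ for which $k_t|\zeta_t|=O(e^{c\tau_t})$ lie in a proper affine subspace.*

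*Proof.* See Appendix A1. ∎

The next lemma brings an oscillating block into the form required by (B2). It uses classical first-order averaging.

**Lemma 2.** *Suppose $\bar G^{11}=\omega J+\mu L^0+o(\mu)$, with $J^T=-J$.*

*(i) If $\mu\ll\omega$, there is a constant matrix $X$ such that conjugation by $I+(\mu/\omega)X$ replaces $L^0$ by its orthogonal projection $L_1$ onto the matrices commuting with $J$.*

*For the remaining parts, let $R$ be invertible, let $D$ be symmetric, and let*
$$J=\begin{pmatrix}0&R^T\\-R&0\end{pmatrix},\qquad L^0=\begin{pmatrix}0&0\\0&-D\end{pmatrix}. \tag{4}$$

*(ii) The matrix $L_1$ is symmetric, with largest eigenvalue $-d_*/2$, where*
$$d_*=\min\{y^TDy:\ y\text{ is a unit eigenvector of }RR^T\}.$$

*(iii) If $\mu/\omega\to c\in(0,\infty)$ and $D\succ0$, then $\bar G^{11}/\mu$ converges to a Hurwitz matrix.*

*Proof.* (i) The map $X\mapsto JX-XJ$ is skew-adjoint for the trace inner product, so its range is the orthogonal complement of its kernel. Thus $L^0-L_1=JX-XJ$ for some $X$. Conjugation adds $\mu(XJ-JX)+o(\mu)$ to $\bar G^{11}$.

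(ii) We have $L_1=\sum\Pi L^0\Pi$, where the sum is over the orthogonal projections $\Pi$ onto the complex eigenspaces of $J$. So $L_1$ is symmetric, and its largest eigenvalue is the maximum of $-y^*Dy$ over unit eigenvectors $(x,y)$ of $J$. The vectors $y$ that occur are exactly the eigenvectors of $RR^T$ with $|y|^2=1/2$. Real $y$ suffice, since $D$ and $RR^T$ are real and symmetric.

(iii) The limit is $c^{-1}J+L^0$. A unit eigenvector $(x,y)$ with eigenvalue $s$ satisfies $\operatorname{Re}s=-y^*Dy$. If $y=0$, then $Rx=0$, which is impossible. ∎

### 4.2 Arbitrarily Ordered Timescales

Put $m_t=\min(\xi_t,\beta_t)$. A *ratio* is a product $\xi^i\beta^j\varrho^l$ with integer exponents satisfying $i+j+l=0$.

**Assumption 2.** $(\xi+\beta+\varrho)\log t\to0$ and $\partial\xi,\partial\beta,\partial\varrho\lesssim\min(m,\varrho)$. Every ratio $x$ has a limit in $[0,\infty]$ and satisfies $\partial x\ll m$.

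**Assumption 3.** Either the samples are i.i.d., or $\beta^2\varrho\log t\ll\xi$.

Under Assumption 2, the sequence $1/\min(m,\varrho)$ has bounded increments, so $\min(m,\varrho)\gtrsim1/t$. The assumption holds for constant multiples of $(t+1)^{-a_\xi}$, $(t+1)^{-a_\beta}$, $(t+1)^{-a_\varrho}$ whenever $a_\xi,a_\beta\in(0,1)$ and $a_\varrho\in(0,1]$. It also holds when all three exponents equal one. For these sequences, Assumption 3 is automatic if $a_\beta\ge1/2$ or $a_\xi\le a_\varrho$.

Define
$$\kappa=\lim_t\frac{\varrho_t}{\xi_t+\beta_t}\in[0,\infty],\qquad \chi=\lim_t\frac{\xi_t}{\xi_t+\beta_t}\in[0,1].$$
For GTD2-M we also need
$$\Gamma_0=\max_{y\text{ eigenvector of }H}\frac{|C^{-1}Ay|^2}{|y|^2},\qquad \Gamma_1=\max_{y\text{ eigenvector of }AA^T}\frac{|A^Ty|^2}{y^TCy}.$$

**Theorem 3.** *Let Assumptions 1–3 hold.*

*(a) GTD-M converges if $\kappa\|A\|^2<1$ and diverges if $\kappa\|A\|^2>1$.*

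*(b) GTD2-M converges if $\kappa=0$ and diverges if $\kappa=\infty$. Suppose $0<\kappa<\infty$.*

- *If $\chi\in\{0,1\}$, it converges when $\kappa\Gamma_\chi<1$ and diverges when $\kappa\Gamma_\chi>1$.*
- *If $0<\chi<1$, it converges when all roots of*
$$\det\big(s(s+\chi)(sI+(1-\chi)C)+\kappa\chi(1-\chi)AA^T\big) \tag{5}$$
*have negative real part, and diverges when some root has positive real part.*

*(c) TDC-M converges if $\varrho\ll\beta$, whatever the order of $\xi$. It diverges if $d=1$ and $A/C>\lim\beta/\varrho$.*

*(d) In each convergent case above, suppose also that $\partial\xi,\partial\beta,\partial\varrho\ll\min(m,\varrho)$. Then a.s.*
$$|\theta_t-\theta^*|^2=O(\sigma_t^*\log t),\qquad \sigma^*=\begin{cases}\varrho&\text{for i.i.d. samples},\\ \varrho+\beta^2(1+\varrho/\xi)&\text{for Markov samples}.\end{cases}$$

**Remark 2.** If $\partial\varrho\ll\xi$, then $(1-\eta_t)/\xi_t\to1$. In the original parameters, the convergence condition in (a) then reads
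$$\lim_t\frac{\alpha_t\|A\|^2}{(1-\eta_t)(1-\eta_t+\beta_t)}<1 .$$

*Proof.* Since all ratios have limits, one of the following four cases holds. In each case we choose $\omega,\mu,\nu$ as shown, except that $\nu=0$ for i.i.d. samples.

| Case | Condition | $\omega$ | $\mu$ | $\nu$ |
|---|---|---|---|---|
| A | $\varrho\ll m$ | $\varrho$ | $\varrho$ | $\beta$ |
| B | $\xi\lesssim\varrho,\ \ \varrho\xi\ll\beta^2$ | $\sqrt{\varrho\xi}$ | $\xi(1+\varrho/\beta)$ | $\beta$ |
| C | $\beta\lesssim\varrho,\ \ \varrho\beta\ll\xi^2$ | $\sqrt{\varrho\beta}$ | $\beta(1+\varrho/\xi)$ | $0$ |
| D | $\varrho m\gtrsim(\xi+\beta)^2$ | $(\xi\beta\varrho)^{1/3}$ | $\omega$ | $0$ |

In every row, $\min(m,\varrho)\lesssim\mu\lesssim\omega$ and
$$\sigma\lesssim\omega^2/\mu+\nu^2\omega^2/\mu^2\lesssim\sigma^*\ll1/\log t .$$
Each remaining rate will be $\xi$ or $\beta$, and will be $\gg\mu$. Hence (B1) holds.

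**Changes of coordinates.** In each case we set $\zeta_t=T_t(\vartheta_t,v_t,u_t)$ with $T_t=P_tS_t$. The diagonal matrix $S_t$ fixes $\vartheta$ and multiplies $v$ and $u$ by powers of ratios. The matrix $P_t$ is a polynomial in parameters $x$ that tend to zero and satisfy $\partial x\lesssim\mu$, and its limit is invertible. In particular, $P_{t+1}-P_t=o(\mu)$ and $|\vartheta_t|\lesssim|\zeta_t|$ for large $t$.

We compute increments with $T_t$ held fixed. This gives (3), with $\bar g=0$ and
$$\Theta_t=T_{t+1}T_t^{-1}-I=P_t(S_{t+1}S_t^{-1}-I)P_t^{-1}+o(\mu).$$
In Cases B–D we have $m\lesssim\mu$, so $\Theta=o(\mu)$. In Case A we have $\Theta=O(\mu)$. There, a vector supported on the first block will have $v=u=0$, which gives $\Theta^{11}=o(\mu)$.

After scaling by $S_t$, the scalar coefficients in (2) are products of powers of the step sizes. They tend to zero, their relative increments are $O(\mu)$, and those multiplying the additive noise are $O(\omega)$. This proves the last two conditions of (B4). Condition (B3) and the first condition of (B4) can be read from the increments displayed below. The main task is therefore (B2). We write $\bar\Delta$ for an increment with the sample replaced by its stationary mean.

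**Case A** (all three algorithms). Put $V=(\varrho/\xi)v$, $U=(\varrho/\beta)u$ and $p=\vartheta+(1-\xi)V$. By (2),
$$\Delta p=\iota\varrho e_t-\beta B_tU,\qquad \Delta V=\Delta p-\xi V,\qquad \Delta U=\varrho e_t-\beta C_tU. \tag{6}$$
The first block is $x=p-BC^{-1}U$. It satisfies $\bar\Delta x=-\varrho H\vartheta$, where $\vartheta=x-(1-\xi)V+BC^{-1}U$. Take $J=0$ and $L_1=-H$. All other terms of order $\varrho$ are admissible in $E$. The remaining blocks depend on $\xi/\beta$.

- If $\beta\ll\xi$, take blocks $V,U$ with rates $\xi,\beta$. Then $L_2=-I$ and $L_3=-C$. The coupling of $V$ to $U$ is $O(\beta)=o(\sqrt{\xi\beta})$.
- If $\xi\ll\beta$, take blocks $V'=V-BC^{-1}U$ and $U$ with rates $\xi,\beta$. Since $\bar\Delta V'=-\xi V'-\xi BC^{-1}U-\varrho H\vartheta$, we obtain the same $L_2,L_3$, with coupling $O(\xi)=o(\sqrt{\xi\beta})$.
- If $\xi/\beta\to c\in(0,\infty)$, take the single block $(V,U)$ with rate $\beta$. Then $L_2=\begin{pmatrix}-cI&-B\\0&-C\end{pmatrix}$.

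Thus $L$ is Hurwitz. In this case $\kappa=0$.

**Case B** (all three algorithms). Here $\chi=0$. Put $\epsilon=\omega/\beta\to0$, so that $\mu=\xi+\epsilon\omega\ll\beta$. Let $y=(\omega/\xi)v$, $z=(\omega/\beta)u$ and $x=\vartheta-\omega y$. Then
$$\Delta x=\omega y,\qquad \Delta y=\iota\omega e_t-\beta B_tz-\xi y,\qquad \Delta z=\omega e_t-\beta C_tz. \tag{7}$$
Define
$$z'=z-\epsilon C^{-1}Ax,\qquad y'=y-BC^{-1}z',\qquad x'=x+\epsilon BC^{-2}z'. \tag{8}$$
Note that $\beta|z|\lesssim\beta|z'|+\omega|x|$, as (B3) and (B4) require. Replacing $\vartheta$ by $x$ in $e_t$ changes the coefficients by $O(\omega^2)=o(\mu)$. Up to this error,
$$\begin{aligned}\bar\Delta x'&=\omega y'-\epsilon^2\omega BC^{-3}Ay,\\ \bar\Delta y'&=-\omega Hx-(\xi I-\epsilon\omega BC^{-2}A)y,\\ \bar\Delta z'&=-\beta Cz'-\epsilon\omega C^{-1}Ay.\end{aligned}$$
Substitute $x=x'-\epsilon BC^{-2}z'$ and $y=y'+BC^{-1}z'$. Take $\zeta^1=(H^{1/2}x',y')$, $\zeta^2=z'$ and $\lambda^2=\beta$. Since $\xi,\epsilon\omega\le\mu$, both off-diagonal blocks of $\bar G$ are $O(\mu)$, and $L_2=-C$. The first block has the form (4), with
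$$R=H^{1/2},\qquad D=\lim_t\frac{I-(\varrho/\beta)BC^{-2}A}{1+\varrho/\beta}. \tag{9}$$

**Case C** (GTD-M and GTD2-M). Here $\chi=1$. Put $\epsilon=\omega/\xi\to0$, so that $\mu=\beta+\epsilon\omega\ll\xi$. With $V,p$ as in Case A and $y=(\omega/\beta)u$,
$$\Delta p=-\omega A_t^Ty,\qquad \Delta y=\omega e_t-\beta C_ty,\qquad \Delta V=-\xi V-\omega A_t^Ty .$$
Set $y'=y-\epsilon AV$ and $V'=V+\epsilon A^Ty$. Then $\xi|V|\lesssim\xi|V'|+\omega|y|$, and
$$\begin{aligned}\bar\Delta p&=-\omega A^Ty'-\epsilon\omega A^TAV,\\ \bar\Delta y'&=\omega Ap-(\beta C-\epsilon\omega AA^T)y+\omega\xi AV,\\ \bar\Delta V'&=-\xi V'+\epsilon A^T(\omega A\vartheta-\beta Cy).\end{aligned}$$
Take $\zeta^1=(p,y')$, $\zeta^2=V'$ and $\lambda^2=\xi$. Both $y-y'$ and $V-V'$ are $O(\epsilon)|\zeta|$. So the term $\omega\xi AV$ contributes $O(\xi\epsilon\omega)=o(\mu)$ to block $(1,1)$. It contributes $O(\omega\xi)=o(\sqrt{\mu\xi})$ to block $(1,2)$, because $\omega^2\le\mu\xi$. All other off-diagonal terms are $O(\mu)$, and $L_2=-I$. The first block has the form (4), with
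$$R=-A,\qquad D=\lim_t\frac{C-(\varrho/\xi)AA^T}{1+\varrho/\xi}. \tag{10}$$

**The damping in Cases B and C.** We have $\mu/\omega=\sqrt{m/\varrho}+\epsilon$, which has a finite limit. If the limit is positive, then $\kappa=0$ and $D\succ0$. Lemma 2(iii) then gives (B2) with zero rotation and $L$ Hurwitz.

If the limit is zero, we include the conjugation of Lemma 2(i) in $P_t$. This preserves all the bounds above. Lemma 2(ii), together with (9) and (10), gives the following.

- If $\kappa=0$, then $D\succ0$, so $L_1$ is Hurwitz. This includes TDC-M in Case B.
- If $\kappa=\infty$ and $B=A^T$, then $D\prec0$, so $L_1$ has a positive eigenvalue.
- If $0<\kappa<\infty$ and $B=A^T$, then $d_*$ has the sign of $1-\kappa\Gamma_\chi$.

For GTD-M we have $C=I$, and hence $\Gamma_0=\Gamma_1=\|A\|^2$.

**Case D** (GTD-M and GTD2-M). Use the single block $(\vartheta,y,z)$, where $y=(\varrho/\mu)v$ and $z=(\mu/\beta)u$. Then
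$$\Delta\vartheta=\mu(y+\Delta y),\qquad \Delta y=-\xi y-\mu A_t^Tz,\qquad \Delta z=\mu e_t-\beta C_tz .$$
The limits $c_1=\lim\xi/\mu$ and $c_2=\lim\beta/\mu$ are finite and satisfy $c_1c_2(c_1+c_2)=1/\kappa$. Thus $\bar G/\mu$ converges to a matrix $L$, whose characteristic polynomial is
$$\mathsf p(s)=\det\big(s(s+c_1)(sI+c_2C)+AA^T\big).$$

Suppose $\kappa<\infty$. Then $\kappa>0$ and $0<\chi<1$, and the substitution $s\mapsto(c_1+c_2)s$ gives (5) up to a constant factor. For $C=I$, the polynomial (5) is the product of the cubics
$$s^3+s^2+\chi(1-\chi)(s+\kappa\varsigma^2)$$
over the singular values $\varsigma$ of $A$. By the Routh–Hurwitz criterion, all roots have negative real part if $\kappa\|A\|^2<1$, and some root has positive real part if $\kappa\|A\|^2>1$.

Suppose $\kappa=\infty$. Then $c_1c_2=0$, so $\mathsf p(0)\ne0$ and $\mathsf p'(0)=0$. The reciprocals of the roots therefore sum to zero. If no root had positive real part, every root would have the form $ia$ with real $a\neq0$. But at $s=ia$, the quadratic form of the matrix in the determinant has imaginary part $-a^3$ on unit vectors, so this matrix is nonsingular. Hence some root has positive real part.

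**Convergence.** Under each convergence condition in (a) and (b), we have shown that $L$ is Hurwitz. The same holds in (c), because $\varrho\ll\beta$ leads to Case A or to Case B with $\kappa=0$. Theorem 1(i) gives $\vartheta_t\to0$ a.s. For (d), take $h_t$ to be a large multiple of $\sigma^*_t\log t$.

**Divergence.** Under each divergence condition in (a) and (b), we have shown that Theorem 1(ii) applies, with $m\lesssim\mu$. Appendix A2 shows the same for (c). By Assumption 2, every ratio is then $e^{o(\tau_t)}$. The same bound follows for $\|T_t\|$ and for $k_t\lesssim\sqrt{\lambda_t^N/\mu_t}$.

Suppose that $\theta_t$ is bounded on some sample path. For large $t$ we have $\|I-\beta_tC_t\|\le1$ and $\xi_t\le1$. So (2) gives
$$|u_t|+|v_t|\lesssim1+\sum_{j<t}\beta_j\le1+\tau_t\max_{j<t}\frac{\beta_j}{\mu_j}=e^{o(\tau_t)}.$$
Hence $k_t|\zeta_t|\le e^{o(\tau_t)}$. By Theorem 1(ii), almost surely the initial values for which this happens form a Lebesgue-null set. Fubini's theorem completes the proof. ∎

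### 4.3 Irregular Step Sizes

The three-timescale theorem of Deb and Bhatnagar does not assume slow variation. The following complement covers their irregular sequences and removes the ordering between $\xi$ and $\beta$. Its proof normalizes by a running maximum, as in Tsitsiklis (1994) and Mahadevan et al. (2026).

**Proposition 4.** *Let Assumption 1 hold with i.i.d. samples. Suppose that each of $\xi,\beta,\varrho$ is square-summable and not summable, and that $\varrho\ll\min(\xi,\beta)$. Then all three algorithms converge.*

*Proof.* Let $Y_t=1+\max_{j\le t}|(\vartheta_j,v_j,u_j)|$. Consider a recursion
$$\Delta x_t=a_t\big(-Sx_t+M_{t+1}+o(Y_t)\big),$$
where $S$ is symmetric positive definite, $a$ is one of the step sizes, and $M_{t+1}=O(Y_t)$ is a martingale difference. We claim that $x_t=o(Y_t)$ a.s.

By diagonalizing, we may take $S$ scalar. The series $\sum a_tM_{t+1}/Y_t$ converges a.s. Multiply the recursion by $w_{t+1}=\prod_{j=t_1}^{t}(1-a_jS)^{-1}$, which increases to infinity for large $t_1$, and sum. Kronecker's lemma with weights $w_{t+1}Y_t$ shows that the martingale terms contribute $o(Y_t)$ to $x_t$. The Toeplitz lemma does the same for the remaining terms. This proves the claim.

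Put $\tilde u=u-C^{-1}A\vartheta$ and $\tilde v=v+H\vartheta$. With martingale differences $M,M'=O(Y)$, equation (2) gives
$$\begin{aligned}\Delta\tilde u&=\beta(-C\tilde u+M)+O(\varrho Y),\\ \Delta\tilde v&=\xi(-\tilde v-B\tilde u+M')+O(\varrho Y),\\ \Delta\vartheta&=\varrho(-H\vartheta+\tilde v+O(\xi Y)).\end{aligned}$$
Applying the claim to these in turn gives $|(\vartheta_t,v_t,u_t)|=o(Y_t)$. This forces $Y_t$ to be bounded, and so $\vartheta_t\to0$. ∎

## 5 Examples

**The one-timescale condition.** In the normalization of Deb and Bhatnagar, equal step sizes give $\kappa=1/(w(w+1))$. Their Lemma 1 assumes $w(w+1)>\|A\|^2$, and Theorem 3(a) shows that this threshold is exact.

Theorem 2 in the arXiv version of their paper asserts convergence for all $w\ge1$ when $|\phi|\le1$. Its proof uses $\|A\|^2<2$, which can fail. Take two states with features $\pm1$, switching probability $0.9$, zero rewards, $\gamma=0.9$ and i.i.d. on-policy samples. Then $A=-1.72$, so $A^2>2$. With $w=1$ and all three step sizes equal to $(t+t_0)^{-3/4}$, where $t_0$ is large, GTD-M is a.s. unbounded from almost every initial value.

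**The condition for TDC-M.** Let $\gamma>0$, and take two states with features $1$ and $n>1$. Action $j$ leads to state $j$. The target policy always takes action 2, and the behaviour policy takes it with probability $n^{-2}$. Then $1\le C\le2$ and $A\ge\gamma n-2$, so $A/C$ can be arbitrarily large. Thus, under Assumptions 2 and 3, TDC-M converges on every problem if and only if $\varrho\ll\beta$.

**The condition for Markov samples.** Take states $\{0,1,2\}$, a single action, zero rewards and $\gamma=0$. From $s$, the chain stays put or moves to $s+1 \bmod 3$, each with probability $1/2$. The features are
$$\phi(s)=\sqrt2\,\big(\cos(\pi s/3),\ \sin(\pi s/3)\big)^T .$$

**Theorem 5.** *Let Assumption 2 hold, with $\varrho\ll\beta$ and $\xi\ll\beta^2\varrho$. On this problem, GTD-M converges under i.i.d. sampling from the stationary law, and diverges under sampling along a trajectory.*

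*Proof.* The first claim follows from Theorem 3(a), since $\kappa=0$. For the second, see Appendix A3. ∎

For power laws with $a_\varrho>\min(a_\xi,a_\beta)$, the hypotheses of Theorem 5 hold exactly when $a_\xi>a_\varrho+2a_\beta$. If instead $a_\varrho\le\min(a_\xi,a_\beta)$, then $\kappa>0$, and Theorem 3(a) gives divergence whenever $\|A\|$ is large enough. This establishes the table in Section 1.1.

## 6 Related Work and Conclusion

The closest work is Deb and Bhatnagar (2022). The algorithms and the three-iterate decomposition are taken from there, and Case D extends their Routh–Hurwitz computation. Deb and Bhatnagar (2021) treat any number of separated timescales, building on Lakshminarayanan and Bhatnagar (2017). Mahadevan et al. (2026) prove stability for two timescales under Markov noise. These results allow nonlinear drift, but they require nested stable equilibria and give only sufficient conditions.

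Rates for linear two-timescale SA appear in Konda and Tsitsiklis (2004), Dalal, Szörényi and Thoppe (2020), Kaledin et al. (2020), and Haque, Khodadadian and Maguluri (2024). Gadat, Panloup and Saadane (2018) study the stochastic heavy ball method with momentum tending to one. Banman et al. (2022) show that correlated inputs can destabilize constant-step SGD with momentum through resonance. Theorem 5 exhibits an instability that persists with vanishing step sizes.

Our proofs draw on several classical devices. These are the Poisson equation and perturbed test functions (Benveniste, Métivier and Priouret 1990; Kushner and Yin 2003), the decoupling transformations of singular perturbation theory (used for SA by Konda and Tsitsiklis), Krylov–Bogoliubov averaging, and Chetaev's cone argument for instability.

We have located the boundary between convergence and divergence for Gradient TD with momentum tending to one. The critical cases remain open, as does a problem-by-problem classification of TDC-M when $\varrho\gtrsim\beta$. Our rates are upper bounds, and we have not treated constant momentum or eligibility traces.

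# Appendix

## A1 Proof of Theorem 1

### Step 1: Weighting the last block

Let $\mathsf K_t$ multiply the last block by $k_t$ and fix the other blocks. Define $\Theta'$ by $I+\Theta_t'=\mathsf K_t^{-1}\mathsf K_{t+1}(I+\Theta_t)$. By (B1), $\Theta'$ satisfies the same bounds as $\Theta$. Put
$$G'=G+\Theta'(I+G),\qquad g'=(I+\Theta')g .$$
The matrix $\Theta'$ is deterministic, $\|G\|\to0$, $\mu\lesssim\omega$, and $\mu\ll\lambda^i$ for $i\ge2$. Hence $G'$ and $g'$ again satisfy (B2)–(B4).

The process $\mathsf K_t\zeta_t$ obeys (3) with $\Theta=0$ and coefficients $\mathsf KG'\mathsf K^{-1}$ and $\mathsf Kg'$. Since $|\zeta|\le|\mathsf K\zeta|\le k|\zeta|$, it suffices to prove the theorem for this process, without the factor $k_t$ in (ii). From now on, $\zeta,G,g,E$ denote the weighted quantities.

Put $Q_t(\zeta)=\zeta^T\Lambda_t\zeta\ge\mu_t|\zeta|^2$. We claim that
$$\|\Lambda^{-1/2}E\Lambda^{-1/2}\|\to0, \tag{11}$$
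$$|G\zeta|^2\lesssim(\sigma+\|\Lambda\|)Q(\zeta),\qquad |g|^2\lesssim\mu\sigma,\qquad \|\Lambda^{-1/2}\hat G\|\lesssim1, \tag{12}$$
$$\|\Lambda^{-1/2}(\hat G_{t+1}-\hat G_t)\Lambda^{-1/2}\|\to0,\qquad |\Lambda^{-1/2}(\hat g_{t+1}-\hat g_t)|^2\lesssim\mu\sigma. \tag{13}$$

If $N=1$, then $k=1$. If $N\ge2$, then $k^2\mu\lesssim\mu+\nu^2\ll\lambda^N$. In both cases $\|\Lambda^{-1/2}\mathsf K\|\lesssim\mu^{-1/2}$. The weighting enlarges only the blocks $E^{Nj}$ with $j<N$. These become $O(k\mu)=o(\sqrt{\lambda^N\mu})$, which proves (11).

By (B3), $|G\zeta|\lesssim k\omega|\zeta|+|\Lambda\zeta|$ and $|g|\lesssim k\omega$. By (B4),
$$|\Lambda^{-1/2}\hat G\zeta|\lesssim\mu^{-1/2}(\omega+\nu/k)|\zeta|\le(\sqrt\sigma+1)|\zeta| .$$
Since $k^2\omega^2=\mu\sigma$, this proves (12).

Finally, $\mathsf K_t^{-1}\mathsf K_{t+1}=I+O(\mu)$. By (B4), the two differences in (13) therefore have the forms $\mathsf K\,o(\mu)\,\mathsf K^{-1}$ and $\mathsf K\,O(\mu\omega)$. This proves (13).

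### Step 2: Averaging away from the origin

A *test function* is a function of $\zeta\ne0$ of the form
$$f(\zeta)=c\log|\zeta|^2+\varphi\big(\zeta^TW\zeta/|\zeta|^2\big),$$
where $c$ is a constant, $\varphi$ is smooth, and $W$ is symmetric and block diagonal. Its gradient is a bounded block diagonal matrix applied to $\zeta/|\zeta|^2$, and its Hessian is homogeneous of degree $-2$. Thus
$$|\nabla f|\lesssim|\zeta|^{-1},\qquad |\Lambda^{1/2}\nabla f|\lesssim\sqrt{Q(\zeta)}\,|\zeta|^{-2},\qquad \|\nabla^2f\|\lesssim|\zeta|^{-2}. \tag{14}$$
Put
$$q_j=Q_j(\zeta_j)/|\zeta_j|^2\in[\mu_j,\|\Lambda_j\|],\qquad \mathcal L_jf=\nabla f(\zeta_j)^T(\omega_jJ+\Lambda_jL)\zeta_j .$$
Given $\ell>0$, call a time $j$ *high* if $|\zeta_j|^2\ge\ell\sigma_j\log j$. For the recursion with $g=0$, call $j$ high whenever $\zeta_j\ne0$.

**Lemma 6.** *Let $f$ be a test function and let $\delta>0$. There are $\ell$ and $t_1$, independent of the initial value, with the following property. For each $s\ge t_1$, with probability at least $1-2s^{-2}$,*
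$$\Big|f(\zeta_t)-f(\zeta_s)-\sum_{j=s}^{t-1}\mathcal L_jf\Big|\le\delta\Big(1+\sum_{j=s}^{t-1}q_j\Big) \tag{15}$$
*for all $t>s$ such that $s,\dots,t-1$ are high.*

*Proof.* Fix a small $\varepsilon>0$. The implied constants below do not depend on $\varepsilon$. Write $F_j(\zeta,Z)=G_j(Z)\zeta+g_j(Z)$.

If $g\neq0$, then at a high time $\mu_j\sigma_j\le Q_j(\zeta_j)/(\ell\log j)$. So, by (12), we can choose $\ell$ and $t_1$ such that for every high $j\ge t_1$ and every sample value $Z$,
$$|F_j(\zeta_j,Z)|+|\hat F_j(\zeta_j,Z)|\le\varepsilon|\zeta_j|\sqrt{q_j/\log j}. \tag{16}$$
In particular, $|\Delta\zeta_j|\le|\zeta_j|/2$ and $Q_j(\zeta_{j+1})\le4Q_j(\zeta_j)$. Next,
$$\hat F_{j+1}(\zeta_{j+1},\cdot)-\hat F_j(\zeta_j,\cdot)=\hat G_j\Delta\zeta_j+(\hat G_{j+1}-\hat G_j)\zeta_{j+1}+\hat g_{j+1}-\hat g_j .$$
After enlarging $\ell$ and $t_1$, the bounds (12), (13) and (16) give
$$\big|\Lambda_j^{-1/2}\big(\hat F_{j+1}(\zeta_{j+1},Z)-\hat F_j(\zeta_j,Z)\big)\big|\lesssim\varepsilon|\zeta_j|\sqrt{q_j}. \tag{17}$$

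By Taylor's formula, (14) and (16),
$$f(\zeta_{j+1})-f(\zeta_j)=\nabla f(\zeta_j)^TF_j(\zeta_j,Z_j)+O(\varepsilon q_j).$$
Apply (1) to $F_j(\zeta_j,\cdot)$, which is allowed because $\zeta_j$ is $\mathcal F_j$-measurable. By (11) and (14), the mean term contributes $\mathcal L_jf+O(\varepsilon q_j)$ for large $t_1$.

For the Poisson terms, put $c_j=\nabla f(\zeta_j)^T\hat F_j(\zeta_j,Z_{j-1})$. Then
$$\begin{aligned}c_{j+1}-\nabla f(\zeta_j)^T\hat F_j(\zeta_j,Z_j)={}&\nabla f(\zeta_{j+1})^T\big(\hat F_{j+1}(\zeta_{j+1},Z_j)-\hat F_j(\zeta_j,Z_j)\big)\\&+\big(\nabla f(\zeta_{j+1})-\nabla f(\zeta_j)\big)^T\hat F_j(\zeta_j,Z_j).\end{aligned}$$
The right-hand side is $O(\varepsilon q_j)$ by (14), (16) and (17). The same bounds give $c_j,c_{j+1}=O(\varepsilon)$. Thus, at high times,
$$f(\zeta_{j+1})-f(\zeta_j)=\mathcal L_jf+c_j-c_{j+1}+d_{j+1}+O(\varepsilon q_j), \tag{18}$$
where $d_{j+1}=\mathbf 1_{\{j\text{ high}\}}\nabla f(\zeta_j)^TM_{j+1}$ is a martingale difference.

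Set $q_j=0$ at times that are not high. By (16), there is a constant $K_0$ such that $d_{j+1}^2\le K_0\varepsilon^2q_j/\log s$ for $j\ge s$. The bound is $\mathcal F_j$-measurable. By Hoeffding's lemma, both processes
$$\exp\Big(\log s\sum_{j=s}^{t-1}\big(\pm d_{j+1}/\varepsilon-K_0q_j/2\big)\Big),\qquad t\ge s,$$
are supermartingales that start at one. By Ville's inequality, with probability at least $1-2s^{-2}$ neither ever exceeds $s^2$. On that event, for all $t>s$,
$$\Big|\sum_{j=s}^{t-1}d_{j+1}\Big|\le2\varepsilon+\frac{K_0\varepsilon}{2}\sum_{j=s}^{t-1}q_j .$$
Sum (18) and take $\varepsilon$ small. ∎

### Step 3: Proof of (i)

Let $S\succ0$ be the unique solution of $SL+L^TS=-I$. It is block diagonal. For real $a$, the orthogonal matrix $e^{aJ}$ commutes with $L$ and $L^T$, so $e^{-aJ}Se^{aJ}$ solves the same equation. Hence $S$ commutes with $J$. For the test function $f=\log\zeta^TS\zeta$, it follows that
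$$\mathcal L_jf=-\frac{Q_j(\zeta_j)}{\zeta_j^TS\zeta_j}\le-cq_j,\qquad c=1/\|S\| .$$

Apply Lemma 6 with $\delta=c/2$. By the Borel–Cantelli lemma, a.s. its conclusion holds for all large $s$. Put $x_t=|\zeta_t|^2/h_t$. Every large time $j$ with $x_j\ge\ell$ is high. Suppose that $s$ is large and $x_s,\dots,x_{t-1}\ge\ell$. Since $q_j\ge\mu_j$ and $\partial h\ll\mu$, inequality (15) gives
$$x_t\le K_1x_s\,e^{-c(\tau_t-\tau_s)/4},$$
where $K_1$ depends only on $S$.

As $\tau_t\to\infty$, every such excursion above $\ell$ ends. If a late excursion starts at $s$, so that $x_{s-1}<\ell$, then (12) gives $x_s\le2\ell$. Therefore $\limsup x_t\le2\ell\max(K_1,1)$, and this bound does not depend on $h$. Taking $h$ to be an arbitrarily small constant proves that $\zeta_t\to0$.

### Step 4: Proof of (ii)

Choose $a>0$ smaller than the real part of some eigenvalue of $L_1$, and such that no two eigenvalues of $L_1-aI$, equal or distinct, sum to zero. Let $W=\operatorname{diag}(W_1,\dots,W_N)$ consist of the unique solutions of
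$$W_1(L_1-aI)+(L_1-aI)^TW_1=I,\qquad W_iL_i+L_i^TW_i=I\quad(i\ge2).$$
As in Step 3, uniqueness shows that $W$ is symmetric and commutes with $J$. We have $W_i\prec0$ for $i\ge2$. Testing the first equation on an eigenvector for the chosen eigenvalue shows that $W_1$ has a positive eigenvalue.

Put $\mathcal R(\zeta)=\zeta^TW\zeta/|\zeta|^2$. If $\mathcal R(\zeta)\ge0$, then $(\zeta^1)^TW_1\zeta^1\ge0$, and so
$$2\zeta^TW(\omega J+\Lambda L)\zeta=Q(\zeta)+2a\mu(\zeta^1)^TW_1\zeta^1\ge Q(\zeta). \tag{19}$$
Also, $\zeta^T(\omega J+\Lambda L)\zeta\le\|L\|Q(\zeta)$. Fix $r>0$ with $4r\le\lambda_{\max}(W)$ and $16r\|L\|\le1$. Whenever $0\le\mathcal R(\zeta_j)\le4r$,
$$\mathcal L_j\mathcal R\ge q_j\big(1-2\|L\|\mathcal R(\zeta_j)\big)\ge q_j/2 .$$

Run the recursion with $g=0$ from a large time $s_0$, starting at a top eigenvector of $W$. Since $\|G\|\to0$, all times are high, and $\mathcal R$ changes by at most $r$ in each step. We apply Lemma 6 to two test functions:

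- $\mathcal R$, with $\delta=\min(r,1/2)$;
- $f=\log|\zeta|^2+\varphi(\mathcal R)$, where $\varphi=\log$ on $[r/2,\infty)$, with $\delta=1/(2\|W\|)$.

With probability $1-O(1/s_0)$, both conclusions hold for all $s\ge s_0$. We work on this event.

We claim that $\mathcal R(\zeta_t)\ge r$ for all $t\ge s_0$. Otherwise, let $t$ be the first time at which this fails, and let $s-1$ be the last earlier time with $\mathcal R\ge4r$. Then $\mathcal R(\zeta_s)\ge3r$, and $r\le\mathcal R(\zeta_j)<4r$ for $s\le j<t$. Now (15) gives $\mathcal R(\zeta_t)\ge2r$, a contradiction.

Along this solution, therefore, $f=\log\zeta^TW\zeta$, and (19) gives $\mathcal L_jf\ge q_j/\|W\|$. By (15),
$$\liminf_t\frac{\log|\zeta_t|}{\tau_t}\ge\frac1{4\|W\|}=:2c .$$

Take $t_0$ so large that $I+G_t$ is invertible for all $t\ge t_0$ and all samples. Let $\Phi_t=(I+G_{t-1}(Z_{t-1}))\cdots(I+G_{t_0}(Z_{t_0}))$. Since $\Phi_{s_0}$ is invertible, with probability $1-O(1/s_0)$ some vector $x$ satisfies $\liminf_t\tau_t^{-1}\log|\Phi_tx|\ge2c$. Letting $s_0\to\infty$ shows that this holds a.s.

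Thus $\{x:|\Phi_tx|=O(e^{c\tau_t})\}$ is a.s. a proper subspace. If two solutions of the full recursion are both $O(e^{c\tau_t})$, the difference of their initial values lies in this subspace. This proves (ii). ∎

## A2 Divergence of TDC-M

Let $d=1$ and $l=\lim\beta/\varrho<A/C$. Recall that $B=A+C$. We verify the hypotheses of Theorem 1(ii) in three exhaustive cases. In each case $m\lesssim\mu$, and the discussion of changes of coordinates in Section 4.2 applies.

**The case $\varrho\ll\xi$.** Use (6), with $\zeta^1=(p,U)$, $\zeta^2=V$, $\mu=\omega=\varrho$, $\lambda^2=\xi$ and $\nu=0$. Apart from the term $-\xi V$, all coefficients are $O(\varrho)$. So (B1)–(B4) hold with $J=0$, $L_2=-1$ and
$$L_1=\begin{pmatrix}A&-lB\\A&-lC\end{pmatrix}.$$
The trace $A-lC$ is positive, so some eigenvalue has positive real part.

**The case $\xi\lesssim\varrho$ and $\beta^2\lesssim\varrho\xi$.** Use the variables $(\vartheta,y,z)$ of (7) as a single block, with $\mu=\omega=\sqrt{\varrho\xi}$ and $\nu=0$. All coefficients are $O(\omega)$. Put $c_1=\lim\xi/\omega$ and $c_2=\lim\beta/\omega$, so that $c_1c_2=l$. The limit of $\bar G/\mu$ has characteristic polynomial
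$$s(s+c_1)(s+c_2C)-As+c_2A^2 .$$
The coefficient of $s$ is $lC-A<0$. A real monic polynomial with all roots in the closed left half-plane has nonnegative coefficients. Hence some root has positive real part.

**The case $\xi\lesssim\varrho$ and $\varrho\xi\ll\beta^2$.** This is Case B, with $\kappa=1/l>C/A$ and hence $\mu\ll\omega$. Since $\kappa BA/C^2>B/C>1$, equation (9) gives $D<0$. By Lemma 2(ii), $L_1$ has a positive eigenvalue. ∎

## A3 Proof of Theorem 5

Identify $\mathbb R^2$ with $\mathbb C$, and write $z^*$ for the complex conjugate. Put $w_t=e^{2\pi is_t/3}$, and let $R_t$ be the real-linear map $z\mapsto w_tz^*$. Then
$$A_t=B_t=-(I+R_t),\qquad A=B=-I,\qquad C_t=I,\qquad \theta^*=0 .$$
The quotient $w_{t+1}/w_t$ is independent of $s_0,\dots,s_t$ and has mean $\lambda_0=(1+e^{2\pi i/3})/2$. Define $\Psi_tz=w_tz^*/(1-\lambda_0)$. Then
$$\mathbb E[R_t+\Psi_{t+1}-\Psi_t\mid s_t]=0. \tag{20}$$
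The stationary mean of $\Psi_t$ is zero. The stationary mean $\Omega$ of $\Psi_{t+1}R_t$ is multiplication by $\lambda_0/(1-\lambda_0)=i/\sqrt3$. Thus $\Omega$ is a nonzero skew-symmetric matrix.

Put $\omega=\sqrt{\varrho\xi}$, $\epsilon=\omega/\beta$, $\mu=\beta\omega$ and $\nu=\beta^2$. The hypotheses give $\omega\ll\beta\varrho\ll\beta^2$. Consequently,
$$\xi,\ \epsilon\omega,\ \omega^2\ll\mu\ll\omega,\qquad \sigma\lesssim\omega/\beta+\beta^2\lesssim\varrho+\beta^2 .$$
So (B1) holds with $\lambda^2=\beta$.

Start from (7), and replace $y$ by $\tilde y=y+\beta\Psi_tz$. With the step sizes held fixed, $\Delta x=\omega y$, $\Delta z=-\omega(I+R_t)\vartheta-\beta z$, and
$$\Delta\tilde y=\beta z-\xi y+\beta(R_t+\Psi_{t+1}-\Psi_t)z-\beta^2\Psi_{t+1}z-\mu\Psi_{t+1}(I+R_t)\vartheta. \tag{21}$$
Here $y=\tilde y-\beta\Psi_tz$ and $\vartheta=x+\omega y$. All coefficients are functions of $Z_t=(s_t,s_{t+1})$. Up to errors $o(\mu)|(x,\tilde y)|+O(\mu)|z|$, the mean increments are
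$$\bar\Delta x=\omega\tilde y,\qquad \bar\Delta\tilde y=\beta z-\mu\Omega x,\qquad \bar\Delta z=-\omega x-\beta z .$$

As in (8), put $z'=z+\epsilon x$, $y'=\tilde y+z'$ and $x'=x-\epsilon z'$. Take $\zeta^1=(x',y')$ and $\zeta^2=z'$. The off-diagonal blocks of $\bar G$ are $O(\mu)$, and $L_2=-I$. The first block is
$$\bar G^{11}=\omega J+\mu L^0+o(\mu),\qquad J=\begin{pmatrix}0&I\\-I&0\end{pmatrix},\qquad L^0=\begin{pmatrix}0&0\\-\Omega&0\end{pmatrix}.$$
Apply Lemma 2(i). Since $J^2=-I$, the projection is
$$L_1=\tfrac12(L^0-JL^0J)=\frac12\begin{pmatrix}0&\Omega\\-\Omega&0\end{pmatrix}.$$
This matrix is symmetric, nonzero and traceless, so it has a positive eigenvalue.

It remains to check the noise conditions. We have $g=0$, and every increment is $O(\omega|\zeta|+\beta|z'|)$, which gives (B3). The only random term that is not $O(\omega|\zeta|+\beta^2|z'|)$ is the third term of (21). Since $Z_{t-1}$ determines $s_t$, equation (20) shows that its Poisson solution is zero. Hence the first condition of (B4) holds with $\nu=\beta^2$. The remaining conditions of (B4) follow as in Section 4.2.

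Finally, each step size has relative increment $O(\xi)=o(\mu)$. Letting the step sizes vary in the change of coordinates therefore adds to $G_t$ a function of $Z_t$ that is uniformly $o(\mu)$. This preserves (B2)–(B4), with $\Theta=0$.

Theorem 1(ii) now applies. Since $m=\xi\ll\mu$, the divergence argument at the end of the proof of Theorem 3 completes the proof. ∎
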